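\documentclass{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}[1]{\par\vspace{\baselineskip}\noindent\textbf{#1}\par}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dd}{{\rm d}}

\title{Existence of consistent probability distribution estimators of sample maximum in a domain of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The distribution $F^m$ of the maximum of $m$ future observations can be estimated consistently from $n$ past ones when $m=o(n)$. Without assumptions on $F$, longer forecast periods are known to be out of reach, and extreme value theory is the usual remedy. We ask whether its standard assumptions do yield an estimator that is consistent at every distribution satisfying them. The question is settled for extreme value indices above $-1/2$.

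On a maximum domain of attraction such an estimator exists if and only if $m=o(n)$, even when the index is known. The same holds under the second-order condition, and under the conditions of all orders together, unless the set of admitted indices is discrete. In the discrete case the exact range is $m=O(n)$. In particular, no estimator of the $(1-1/n)$-quantile is consistent at all heavy-tailed distributions satisfying the second-order condition. A different assumption does suffice. If the error of the best generalized extreme value approximation rises by at most a factor $C(k'/k)^{1/2}$ between block sizes $k\le k'$, then a fitted estimator with a data-driven block size is consistent for $m=O(n)$. Neither the exponent $1/2$ nor this range of $m$ can be enlarged.
\end{abstract}

\section{Introduction}

Flood defences and insurance reserves are planned against the largest event of a coming period, and that period is often as long as the record. A hundred annual peak flows, for instance, are used to assess the highest flow of the next hundred years. Such assessments rest on extreme value theory. This paper asks how much has to be assumed before they can be made consistent.

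Let $X_1,\dots,X_n$ be a random sample from a continuous distribution function $F$, and let the forecast period $m=m_n$ be any sequence of positive integers. Following Moriyama (2021), we call $F^m$ the sample maximum distribution (SMD). An estimator $\widehat H$ is a distribution function that depends measurably on the sample. Its risk is
$$R_n(F):=\mathbb{E}\|\widehat H-F^m\|\in[0,1],$$
where $\|\cdot\|$ is the supremum norm. It is consistent at $F$ if $R_n(F)\to0$. We say that SMD is \emph{estimable} on a class if one estimator is consistent at every member of the class. No rate and no uniformity in $F$ are required.

Moriyama (2021) compares two estimators. The parametric one (PE) fits a generalized extreme value distribution (GEV) to block maxima. The nonparametric one (NE) is the $m$th power of a kernel estimator of $F$. We take the bandwidth to be zero, so that NE is $\widehat F^m$ with $\widehat F$ the empirical distribution function. That paper supposes $m=o(n)$ and refers to Novak (2009), who proved that consistent estimation is impossible in general; see also Beirlant and Devroye (1999) for $m=n$. These negative results put no extreme value condition on $F$. The classes studied by Moriyama, however, lie in maximum domains of attraction. There the extreme value index can be estimated, and a GEV fitted at a block size $k=o(n)$ can be raised to the power $m/k$. It is therefore natural to ask whether $m=o(n)$ is still needed.

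To state the extreme value conditions, put
$$\Lambda(t):=\exp(-e^{-t}),\qquad q(t):=F^{\leftarrow}(\Lambda(t)),\qquad h_\gamma(x):=\int_0^xe^{\gamma u}\dd u,$$
so that $F^m(q(t))=\Lambda(t-\ln m)$. The GEVs with index $\gamma$ are the distributions with $q=b+ah_\gamma$ for some $a>0$ and $b\in\mathbb{R}$. Define recursively
$$h_{\rho_1,\dots,\rho_i}(x):=\int_0^xe^{\rho_1u}h_{\rho_2,\dots,\rho_i}(u)\dd u .$$
We say that $F$ satisfies the condition of order $r$ with index $\gamma$ if, locally uniformly in $x$ as $t\to\infty$,
\begin{align}\label{order}
q(t+x)-q(t)=\sum_{i=1}^r a_i(t)h_{\rho_1,\dots,\rho_i}(x)+o(a_r(t)),\qquad \frac{a_i(t+x)}{a_i(t)}\to e^{(\rho_1+\dots+\rho_i)x}.
\end{align}
Here $\rho_1=\gamma$ and $\rho_2,\dots,\rho_r\le0$. The functions $a_i$ are measurable and eventually of constant nonzero sign, with $a_1>0$ and $a_{i+1}=o(a_i)$.

Throughout, $\Gamma$ is a nonempty subset of $\Gamma_*:=(-1/2,\infty)$, which represents prior knowledge of the index. We write $\cD_r(\Gamma)$ for the class of continuous $F$ satisfying \eqref{order} with some $\gamma\in\Gamma$, and $\cD_\infty(\Gamma):=\bigcap_r\cD_r(\Gamma)$. These classes decrease as $r$ grows.

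\begin{remark}
The case $r=1$ says that $F$ is in a maximum domain of attraction. The case $r=2$ is the second-order condition of de Haan and Stadtm\"uller (1996), with second-order parameter $\rho_2$. Dombry and Ferreira (2019), on whom the theory of PE relies, use it in this form and with $\gamma\in\Gamma_*$. For general $r$ see Omey and Segers (2010).
\end{remark}

The classical limit theorems under the second-order condition require a block size or threshold that is tied to the unknown function $a_2/a_1$ (de Haan and Ferreira, 2006, Chapter 4; Dombry and Ferreira, 2019). Data-driven choices for tail probabilities and quantiles were given by Hall and Weissman (1997) and Ferreira et al.\ (2003) for second-order terms that decay polynomially. Adaptive rules with oracle properties, mainly for the index, are due to Drees and Kaufmann (1998), Grama and Spokoiny (2008), Boucheron and Thomas (2015) and Lederer et al.\ (2025). Belzile and Davison (2026) review threshold selection, and Moriyama (2022) combines PE and NE. The lower bounds of Hall and Welsh (1984), Drees (2001) and Novak (2014) concern rates of convergence, and their unfavourable distribution changes with $n$. To our knowledge, it has not been determined whether SMD is estimable on any $\cD_r(\Gamma)$ when $m=n$.

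Section 2 gives the exact range of $m$ for every $r$ and $\Gamma$. Section 3 constructs an estimator that reaches $m=O(n)$. Section 4 shows that its assumption is sharp and compares the classes. A discussion follows in Section 5. Auxiliary results and all proofs are in the Appendices.

\section{Estimation of SMD under the extreme value conditions}

We call $\Gamma$ discrete if each of its points is isolated. The main result is the following.

\begin{theorem}\label{main}
Let $1\le r\le\infty$.
\begin{itemize}
\item[{\rm(i)}] If $r=1$ or $\Gamma$ is not discrete, then SMD is estimable on $\cD_r(\Gamma)$ if and only if $m=o(n)$.
\item[{\rm(ii)}] If $r\ge2$ and $\Gamma$ is discrete, then SMD is estimable on $\cD_r(\Gamma)$ if and only if $m=O(n)$.
\end{itemize}
Furthermore, in case {\rm(i)} suppose $\limsup m/n>0$ and fix $\rho<0$. If an estimator is consistent at all members of $\cD_\infty(\Gamma)$ with $\rho_2=\rho$, then there is a fixed $F\in\cD_r(\Gamma)$ with
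$$\limsup_{n\to\infty}R_n(F)=1 .$$
\end{theorem}

NE is consistent at every continuous $F$ when $m=o(n)$. Thus, if the index is only known to lie in an interval, the conditions of all orders together do not lengthen the forecast period at all. The last assertion says that an estimator which works whenever the second-order parameter is negative must, at some other $F$, have asymptotically the largest possible error along a subsequence.

\begin{remark}
The idea of the proof is as follows. Lower the local index $q''/q'$ by a small amount $\eta$ in the part of the tail that has probability $K/n$. If $K$ is large enough, $F^n$ is displaced almost completely. The Kullback--Leibler divergence between the two samples may be large, but it stays bounded as $n\to\infty$. An estimator whose error probability tends to zero at the original distribution must therefore ignore the change. We then make infinitely many such changes with $\eta\to0$. The first step is Le Cam's contiguity argument, familiar from superefficiency (van der Vaart, 1998, Chapters 6 and 8). The second resembles Ryabko's (1988) proof that ergodic processes cannot be predicted universally.
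\end{remark}

Theorem \ref{main} carries over to return levels.

\begin{corol}\label{quant}
Let $\Gamma\subset(0,\infty)$, and suppose that $r=1$ or that $\Gamma$ is not discrete. Let $0<p_n\to0$ and $\liminf np_n<\infty$. Then no statistic $\widehat x_n$ satisfies
$$\widehat x_n/F^{\leftarrow}(1-p_n)\xrightarrow{p}1\qquad\text{for all }F\in\cD_r(\Gamma).$$
\end{corol}

Corollary \ref{quant} applies to $p_n=1/n$. It covers every rule of threshold selection and every bias correction.

\section{Fitted estimation of SMD with a data-driven block size}

We measure the fit between the $0.1$ and $0.9$ quantiles, the range used in Moriyama's simulation study. For distribution functions $H_1$ and $H_2$ put
$$D(H_1,H_2):=\|\psi\circ H_1-\psi\circ H_2\|,\qquad \psi(u):=\min\{\max\{u,0.1\},0.9\}.$$
This is a pseudometric bounded by $\|H_1-H_2\|$. The risk is still measured by the full supremum norm. Let $\cG(\Gamma)$ be the family of GEVs with index in $\Gamma$. It is closed under positive powers. For a real block size $k\ge1$, the approximation error and its empirical version are
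$$d(k):=\inf_{G\in\cG(\Gamma)}D(F^k,G^k),\qquad \widehat d(k):=\inf_{G\in\cG(\Gamma)}D(\widehat F^k,G^k).$$
If $F\in\cD_1(\Gamma)$ then $d(k)\to0$, although not necessarily monotonically.

Let $n\ge16$, $J:=\lfloor(\log_2n)/4\rfloor$ and $k_j:=n2^{-j}$, so that $k_j\ge\sqrt n$ for $j\le 2J$. For $1\le s\le J$ choose $\widehat G_s\in\cG(\Gamma)$ with
$$D(\widehat F^{k_s},\widehat G_s^{k_s})\le\widehat d(k_s)+1/n .$$
Taking the first such member of a countable dense subfamily makes the choice measurable. Put
$$\widehat H_s:=\begin{dcases}\widehat F^m&\text{for } m\le k_s,\\ \widehat G_s^m&\text{for } m>k_s.\end{dcases}$$
Let $\widehat s$ be the largest $s\in\{1,\dots,J\}$ such that
\begin{align}\label{rule}
\frac1s\sum_{j=s+1}^{2s}2^{j/2}\,\widehat d(k_j)\le6,
\end{align}
and let $\widehat s:=1$ if there is none. We call $\widehat H_{\widehat s}$ the adaptive estimator (AE).

\begin{remark}
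The sampling error of $\widehat F^{k_j}$ is of order $2^{-j/2}$, so \eqref{rule} asks that the fitted GEV and NE agree within sampling error. Such comparisons go back to Pickands (1975) and Lepski (1990). Here it matters that the critical value does not grow with $n$. The probability of a false rejection is made small by averaging over $s$ block sizes instead.
\end{remark}

\begin{assumption}\label{growth}
There are constants $C_F$ and $k_F$, which may depend on $F$, such that
$$d(k')\le C_F(k'/k)^{1/2}d(k)\qquad\text{for all }k'\ge k\ge k_F .$$
\end{assumption}

Equivalently, the ratio of the approximation error $d(k)$ to the sampling error $(k/n)^{1/2}$ is decreasing in $k$ up to a constant factor. AE uses neither $C_F$ nor $k_F$.

\begin{theorem}\label{pos}
Suppose that $F\in\cD_1(\Gamma)$ satisfies Assumption \ref{growth} and that $m=O(n)$. Then AE is consistent at $F$.
\end{theorem}

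The next proposition evaluates $d$. The symbol $\asymp$ means that the ratio of the two sides is eventually bounded above and below by positive constants.

\begin{proposition}\label{size}
Let $F\in\cD_1(\Gamma)$ have index $\gamma$.
\begin{itemize}
\item[{\rm(i)}] Suppose that $F\in\cD_2(\Gamma)$, and that $\rho_2<0$ or $\gamma$ is isolated in $\Gamma$. Then $d(e^t)\asymp|a_2(t)/a_1(t)|$, and Assumption \ref{growth} holds.
\item[{\rm(ii)}] Suppose that $\Gamma=\Gamma_*$, that $q$ is eventually $C^3$ with $q'>0$, and that $g:=q''/q'\to\gamma$. If $g'$ is eventually nonzero and $g'(t+x)\asymp g'(t)$ uniformly for $|x|\le4$, then $d(e^t)\asymp|g'(t)|$.
\end{itemize}
\end{proposition}

\begin{remark}
The penultimate von Mises condition of Gomes and de Haan (1999) requires $g\to\gamma$ and $g''/g'\to0$. Under it they obtained the rate $|g'|$ for the approximation by a GEV with varying index. By {\rm(ii)}, it implies Assumption \ref{growth}. Hence AE with $\Gamma=\Gamma_*$ is consistent for $m=O(n)$ both under this condition and whenever $\rho_2<0$. The Weibull distributions with shape $\kappa\neq1$ are examples, with $g(t)\sim(\kappa^{-1}-1)/t$.
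\end{remark}

\section{Comparative study on the classes of distributions}

For $\theta>0$, let $\cP_\theta$ be the class of $F\in\cD_1(\Gamma_*)$ that satisfy Assumption \ref{growth} with $\Gamma=\Gamma_*$ and with the exponent $\theta$ in place of $1/2$.

\begin{theorem}\label{sharp}
For $0<\theta\le1/2$, SMD is estimable on $\cP_\theta$ if and only if $m=O(n)$. For $\theta>1/2$, it is estimable on $\cP_\theta$ if and only if $m=o(n)$.
\end{theorem}

\begin{table}[ht]
\centering
\caption{The forecast periods for which SMD is estimable}
\medskip
\begin{tabular}{|l|l|c|}
\hline
Condition on $F$ & Admitted indices & Exact range\\ \hline
domain of attraction & any $\Gamma$, even one point & $m=o(n)$\\
order $r$, $2\le r\le\infty$ & $\Gamma$ not discrete & $m=o(n)$\\
order $r$, $2\le r\le\infty$ & $\Gamma$ discrete & $m=O(n)$\\
$\cP_\theta$, $\theta>1/2$ & $\Gamma_*$ & $m=o(n)$\\
$\cP_\theta$, $0<\theta\le1/2$ & $\Gamma_*$ & $m=O(n)$\\ \hline
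\end{tabular}
\end{table}

Table 1 collects the results. Under the second-order condition, $F^n$ is estimable on the Gumbel domain, where $\Gamma=\{0\}$. It is also estimable for $\Gamma=\{1,1/2,1/3,\dots\}$, the indices of the $t$ distributions with integer degrees of freedom. It is not estimable on the union of these two classes.

The conditions \eqref{order} regulate the departure from the GEV with the limiting index $\gamma$. They allow a tail to follow a GEV with a nearby index very closely and for a very long time, and then to leave it just where the sample ends. Assumption \ref{growth} regulates the departure from the whole family $\cG(\Gamma)$, which can be estimated. It plays a role similar to that of self-similarity for adaptive confidence bands (Gin\'e and Nickl, 2010).

The following proposition shows how Theorem \ref{main} differs from the earlier impossibility results.

\begin{proposition}\label{fixed}
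Let $m=O(n)$ and $\gamma\in\Gamma$. There are numbers $c_s\to0$ such that, for each fixed $s$, the estimator $\widehat H_s$ satisfies $\limsup_nR_n(F)\le c_s$ for all $F\in\cD_1(\{\gamma\})$. Moreover, each such $F$ has a deterministic sequence $s_n$ for which $\widehat H_{s_n}$ is consistent at $F$.
\end{proposition}

For $m=n$, then, every $F$ in the domain has a good sequence of block sizes, but no rule finds one for all $F$. Also,
$$\inf_{\widehat H}\ \sup_{F\in\cD_1(\{\gamma\})}\ \limsup_{n\to\infty}R_n(F)=0,$$
and the infimum is not attained. A positive lower bound that is valid for all estimators, as in Beirlant and Devroye (1999), does not exist inside the domain.

\section{Conclusion and Discussion}

We have found the forecast periods for which SMD can be estimated consistently under the extreme value conditions of every order. With an unknown index they are the same as for NE, which needs no such condition. Periods comparable with the sample size become accessible when the second-order condition is combined with a discrete set of indices, or more generally under Assumption \ref{growth}.

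The unfavourable distributions approach their limits slowly and irregularly. Theorem \ref{main} therefore limits what can be proved from the standard assumptions, and does not say that the usual methods fail on the usual examples. A proof that a threshold rule gives consistent extrapolation must use something beyond the second-order condition, such as $\rho_2<0$ or the penultimate condition.

All the results are asymptotic. The constant in \eqref{rule} was chosen to keep the proof short, and we have not studied AE numerically. Indices $\gamma\le-1/2$ are not treated. For them extrapolation magnifies errors more strongly, and the series in the proof of Theorem \ref{pos} diverges.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Beirlant, J. and Devroye, L. (1999). On the impossibility of estimating densities in the extreme tail. \emph{Statist. Probab. Lett.} 43, 57--64.

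Belzile, L. R. and Davison, A. C. (2026). Choosing the threshold in extreme value analysis. arXiv:2606.28540.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. \emph{Electron. J. Stat.} 9, 2751--2792.

de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.

de Haan, L. and Stadtm\"uller, U. (1996). Generalized regular variation of second order. \emph{J. Austral. Math. Soc. Ser. A} 61, 381--395.

Dombry, C. and Ferreira, A. (2019). Maximum likelihood estimators based on the block maxima method. \emph{Bernoulli} 25, 1690--1723.

Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29, 266--294.

Drees, H. and Kaufmann, E. (1998). Selecting the optimal sample fraction in univariate extreme value estimation. \emph{Stochastic Process. Appl.} 75, 149--172.

Ferreira, A., de Haan, L. and Peng, L. (2003). On optimising the estimation of high quantiles of a probability distribution. \emph{Statistics} 37, 401--434.

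Gin\'e, E. and Nickl, R. (2010). Confidence bands in density estimation. \emph{Ann. Statist.} 38, 1122--1170.

Gomes, M. I. and de Haan, L. (1999). Approximation by penultimate extreme value distributions. \emph{Extremes} 2, 71--85.

Grama, I. and Spokoiny, V. (2008). Statistics of extremes by oracle estimation. \emph{Ann. Statist.} 36, 1619--1648.

Hall, P. and Weissman, I. (1997). On the estimation of extreme tail probabilities. \emph{Ann. Statist.} 25, 1311--1326.

Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12, 1079--1084.

Lederer, J., Sabourin, A. and Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

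Mason, D. M. (1982). Laws of large numbers for sums of extreme values. \emph{Ann. Probab.} 10, 754--764.

Moriyama, T. (2021). Parametric and nonparametric probability distribution estimators of sample maximum. arXiv:2111.03765.

Moriyama, T. (2022). A semiparametric probability distribution estimator of sample maximums. arXiv:2206.07268.

Novak, S. Y. (2009). Lower bounds to the accuracy of sample maximum estimation. \emph{Theory Stoch. Process.} 15(31), no. 2, 156--161.

Novak, S. Y. (2014). Lower bounds to the accuracy of inference on heavy tails. \emph{Bernoulli} 20, 979--989.

Omey, E. and Segers, J. (2010). Generalised regular variation of arbitrary order. \emph{Banach Center Publ.} 90; arXiv:0901.1468.

Pickands, J. (1975). Statistical inference using extreme order statistics. \emph{Ann. Statist.} 3, 119--131.

Ryabko, B. Ya. (1988). Prediction of random sequences and universal coding. \emph{Problems Inform. Transmission} 24, 87--96.

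van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\par\endgroup

\section*{Appendices: on the fitted GEV and on perturbed tails}

The letter $C$ denotes a finite constant whose value may change.

For $\vartheta=(\xi,a,b)$ with $a>0$, put $Q_\vartheta:=b+ah_\xi$, and let $G_\vartheta$ be the GEV with $G_\vartheta\circ Q_\vartheta=\Lambda$. Let $F\in\cD_1(\{\gamma\})$ with $\gamma>-1/2$, and fix $\nu$ with
$$\max\{0,-\gamma\}<\nu<1/2 .$$
Let $\Theta$ be a closed ball centred at $(\gamma,1,0)$ on which $a>0$ and $\xi>-\nu$. Write $k=e^t$ and
$$q_t(x):=\{q(t+x)-q(t)\}/a_1(t),$$
so that $q_t\to h_\gamma$ locally uniformly. For a GEV $G$, let $\vartheta_t(G)$ be the parameter of the GEV $y\mapsto G^k(q(t)+a_1(t)y)$. The first lemma relates $D$ to quantiles and bounds the magnification of an error by extrapolation.

\begin{lemma}\label{gev}
There are $C,\delta_*>0$, depending only on $\Theta$ and $\nu$, such that the following hold for all large $t$. Let $0<\delta\le\delta_*$, $k\le k'\le2k$ and $\lambda:=\ln(k'/k)$. Let $G,\widetilde G$ be GEVs and $\vartheta:=\vartheta_t(G)$.
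\begin{itemize}
\item[{\rm(a)}] If $D(F^{k'},G^{k'})\le\delta$, then $\vartheta\in\Theta$ and $|Q_\vartheta-q_t|\le C\delta$ on $[\lambda,\lambda+2]$.
\item[{\rm(b)}] If $\vartheta\in\Theta$ and $|Q_\vartheta-q_t|\le\delta$ on $[-2,4]$, then $D(F^k,G^k)\le C\delta$.
\item[{\rm(c)}] For all $u\ge k$, \ $\|G^u-\widetilde G^u\|\le C(u/k)^\nu\{D(F^k,G^k)+D(F^{k'},\widetilde G^{k'})\}$.
\end{itemize}
\end{lemma}

The second lemma concerns the sampling error of NE. Part (a) is standard. Put $z_j:=2^{j/2}D(\widehat F^{k_j},F^{k_j})$.

\begin{lemma}\label{noise}
Let $F$ be continuous.
\begin{itemize}
\item[{\rm(a)}] $\mathbb{E}\|\widehat F^m-F^m\|\le\omega(m/n)$ for a universal nondecreasing function $\omega$ with $\omega(0+)=0$.
\item[{\rm(b)}] For large $n$, $1\le j\le2J$ and $1\le s\le J$,
$$\mathbb{E}z_j\le5,\qquad \mathbb{P}\Bigl(\frac1s\sum_{j=s+1}^{2s}z_j>\frac{11}2\Bigr)\le\frac Cs .$$
Moreover, $W_n:=\max_{1\le s\le2J}s^{-1}\sum_{j=1}^sz_j=O_P(1)$.
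\end{itemize}
\end{lemma}

The unfavourable distributions are built from their local index. For a bounded continuous function $g$ on $[0,\infty)$ define
$$q_g(t):=t\quad(t\le0),\qquad q_g(t):=\int_0^t\exp\Bigl(\int_0^ug(v)\dd v\Bigr)\dd u\quad(t\ge0).$$
Let $F_g$ be the distribution function of $q_g(Z)$, where $Z$ has distribution function $\Lambda$. Then $F_g$ is continuous and its function $q$ is $q_g$.

\begin{lemma}\label{member}
Let $\gamma\in\Gamma_*$ and $\varepsilon(t):=g(t)-\gamma\to0$. Then $F_g\in\cD_1(\{\gamma\})$. Moreover, $F_g\in\cD_\infty(\{\gamma\})$ in each of the following cases.
\begin{itemize}
\item[{\rm(a)}] $\varepsilon(t)=e^{\rho t}$ for large $t$, where $\rho<0$. In this case $\rho_2=\rho$.
\item[{\rm(b)}] $\varepsilon$ is $C^\infty$ and eventually nonzero, and $\varepsilon^{(i)}=o(|\varepsilon|^{i+1})$ for every $i\ge1$.
\end{itemize}
\end{lemma}

By a \emph{step} we mean a bounded, continuous, nondecreasing function $\chi$ on $\mathbb{R}$ with $\chi(-\infty)=0$ and $\chi\not\equiv0$. Put $\chi_T(t):=\chi(t-T)$. Subtracting $\chi_T$ from $g$ displaces SMD at a bounded cost in the Kullback--Leibler divergence ${\rm KL}$.

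\begin{lemma}\label{pert}
Let $\chi$ be a step.
\begin{itemize}
\item[{\rm(a)}] For all $B,\epsilon>0$ there is $x_0$ such that $\|F_g^m-F_{g-\chi_T}^m\|>1-\epsilon$ whenever $|g|\le B$, $T\ge0$ and $\ln m\ge T+x_0$.
\item[{\rm(b)}] Suppose that $g$ has a limit in $\Gamma_*$ and that $\chi(u)\le Ce^{\theta u}$ for some $\theta>1/2$. Then ${\rm KL}(F_{g-\chi_T}\,|\,F_g)=O(e^{-T})$ as $T\to\infty$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{risk}
Fix an estimator.
\begin{itemize}
\item[{\rm(a)}] For each $n$, $R_n(F_g)$ is continuous under locally uniform convergence of $g$.
\item[{\rm(b)}] Let $\limsup m/n>0$, let $g$ and $\chi$ be as in Lemma \ref{pert}(b), and let the estimator be consistent at $F_g$. For every $c<1$ there are pairs $(n,T)$, with both entries arbitrarily large, such that $R_n(F_{g-\chi_T})>c$.
\item[{\rm(c)}] Let $\limsup m/n=\infty$ and $B>0$, and let $\chi$ be a step vanishing on $(-\infty,0]$. There are pairs $(n,T)$, with both entries arbitrarily large, such that $\max\{R_n(F_g),R_n(F_{g-\chi_T})\}>1/3$ for all $g$ with $|g|\le B$.
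\end{itemize}
\end{lemma}

\section*{Appendices: Proofs}

\noindent\textbf{Proof of Lemma \ref{gev}}

Neither $D$ nor $\|\cdot\|$ changes under a common increasing affine change of variable. We may thus suppose $F^k\circ q_t=\Lambda$ and $G^k=G_\vartheta$. The map
$$\Phi(\vartheta):=(Q_\vartheta(1),Q_\vartheta(3/2),Q_\vartheta(2))$$
is a diffeomorphism onto $\{y_1<y_2<y_3\}$. Indeed $\xi=2\ln\{(y_3-y_2)/(y_2-y_1)\}$, and then $a$ and $b$ solve linear equations.

(a) Let $\delta_*\le0.01$ and $x\in[0,2.1]$. Then $F^{k'}(q_t(\lambda+x))=\Lambda(x)\in[0.36,0.885]$. Hence $G^{k'}(q_t(\lambda+x))$ is within $\delta$ of $\Lambda(x)$, and so equals $\Lambda(x')$ with $|x'-x|\le C\delta$. This means
\begin{align}\label{shift}
q_t(\lambda+x)=Q_\vartheta(\lambda+x').
\end{align}
Since $0\le\lambda<0.7$, monotonicity gives $q_t(v-C\delta)\le Q_\vartheta(v)\le q_t(v+C\delta)$ for $v\in[1,2]$ when $\delta_*$ is small. For small $\delta_*$ and large $t$, the point $\Phi(\vartheta)$ is therefore so close to $\Phi(\gamma,1,0)$ that $\vartheta\in\Theta$. The functions $Q_\vartheta$, $\vartheta\in\Theta$, are uniformly Lipschitz on bounded intervals, so \eqref{shift} gives (a).

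(b) The derivatives $Q_\vartheta'$ are bounded away from zero on $[-2,4]$, uniformly on $\Theta$. Thus $q_t(x-C\delta)\le Q_\vartheta(x)\le q_t(x+C\delta)$ for $x\in[-1,3]$. It follows that $|F^k-G^k|\le C\delta$ on $[Q_\vartheta(-1),Q_\vartheta(3)]$. Since $\Lambda(-1)<0.1$ and $\Lambda(3)>0.9$, we have $\psi\circ F^k=\psi\circ G^k$ outside this interval when $\delta_*$ is small.

(c) We may suppose that the sum in braces is below $\delta_*$, since otherwise the claim is trivial for $C\ge1/\delta_*$. Let $\delta\le\delta_*$ be any larger number, and put $\widetilde\vartheta:=\vartheta_t(\widetilde G)$. By (a), both parameters lie in $\Theta$, and $|Q_\vartheta-Q_{\widetilde\vartheta}|\le C\delta$ on $[1,2]$. Hence $|\vartheta-\widetilde\vartheta|\le C\delta$.

Put $M:=u/k\ge1$. If $0<G_\vartheta(y)<1$, write $y=Q_\vartheta(x)$, so that $G_\vartheta^M(y)=\Lambda(x-\ln M)$. Implicit differentiation gives, on $\Theta$,
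$$|\nabla_\vartheta G_\vartheta^M(y)|=\Lambda'(x-\ln M)\frac{|\nabla_\vartheta Q_\vartheta(x)|}{ae^{\xi x}}\le C\Lambda'(x-\ln M)(1+x^2)\max\{1,e^{-\xi x}\}.$$
Put $v:=x-\ln M$. For $x\ge0$ the right side is at most $CM^\nu\Lambda'(v)e^{\nu v}\le CM^\nu$. For $x<0$ we have $v\le x<0$, and it is at most $C\Lambda'(v)e^{C|v|}\le C$. Along the segment from $\vartheta$ to $\widetilde\vartheta$, the value of the $M$th power at $y$ is continuous, and the gradient bound applies wherever this value lies in $(0,1)$. It therefore changes by at most $CM^\nu\delta$. \hfill$\square$

\pf{Proof of Lemma \ref{noise}}

(a) For an integer $M\ge2$ choose $x_l$ with $F^m(x_l)=l/M$, $1\le l<M$. Then $m\{1-F(x_l)\}\le\ln M$, and
$$\mathbb{E}|\widehat F^m(x_l)-F^m(x_l)|\le m\,\mathbb{E}|\widehat F(x_l)-F(x_l)|\le\{(m/n)\ln M\}^{1/2}.$$
By monotonicity we may take $\omega(u):=\inf_M\{M^{-1}+M(u\ln M)^{1/2}\}$.

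(b) Let $E_{(1)}<\dots<E_{(n)}$ be the ordered values of the standard exponential variables $-\ln F(X_i)$, and let $E_{(0)}:=0$. By R\'enyi's representation,
$$nE_{(i)}=\sum_{l\le i}\alpha_le_l,\qquad \alpha_l:=\frac n{n-l+1},$$
where the $e_l$ are independent standard exponential variables. Put $S_i:=\sum_{l\le i}\alpha_l(e_l-1)$ and $v_i:=-\ln(1-i/n)$. We have $\alpha_l\le n(v_l-v_{l-1})\le\alpha_{l+1}$. For large $n$, also $\alpha_l\le1.1$ for all $l\le3\sqrt n+1$. Hence
\begin{align}\label{renyi}
n|E_{(i)}-v_i|\le|S_i|+0.1,\qquad n(v_i-v_{i-1})\le1.1\qquad(1\le i\le3\sqrt n).
\end{align}

Fix $j$ and put $N:=2^j\le\sqrt n$ and $k:=n/N$. At a point $x$ with $\widehat F(x)=1-i/n$, the number $v:=-\ln F(x)$ satisfies $v\ge E_{(i)}$, and $v\le E_{(i+1)}$ if $i<n$. Also $\widehat F^k(x)=e^{-kv_i}$ and $F^k(x)=e^{-kv}$. The function $y\mapsto\psi(e^{-y})$ is nonincreasing and $1$-Lipschitz. It is constant for $y\ge3$, and $kv_{3N}\ge3$. Consequently $|\psi(e^{-kv})-\psi(e^{-kv_i})|$ is at most $k|v-v_i|$ for $i<3N$, and at most $k|E_{(3N)}-v_{3N}|$ for $i\ge3N$. With \eqref{renyi} this yields
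$$z_j\le\zeta_j:=2^{-j/2}\Bigl(\max_{i\le3\cdot2^j}|S_i|+1.2\Bigr).$$
Doob's inequality gives $\mathbb{E}\zeta_j\le2.2\sqrt3+1.2/\sqrt2<5$.

Let $I\subset\{1,\dots,2J\}$ be nonempty. Replacing $e_l$ by an independent copy $e_l'$ changes $\sum_{j\in I}\zeta_j$ by at most
$$1.1\,|e_l-e_l'|\sum_{j:\,3\cdot2^j\ge l}2^{-j/2}\le Cl^{-1/2}|e_l-e_l'|,$$
and does not change it if $l>3\cdot2^{\max I}$. The Efron--Stein inequality bounds the variance by half the sum of the mean squared changes. Thus
$$\mathbb{V}\Bigl[\sum_{j\in I}\zeta_j\Bigr]\le C\sum_{l\le3\cdot2^{\max I}}l^{-1}\le C\max I .$$
Chebyshev's inequality with $I=\{s+1,\dots,2s\}$ gives the probability bound. With $I=\{1,\dots,\min(2^i,2J)\}$ it gives $\mathbb{P}\{\sum_{j\in I}\zeta_j>(5+y)2^i\}\le C2^{-i}y^{-2}$. Summing over $i\ge0$, we obtain $\mathbb{P}\{W_n>2(5+y)\}\le Cy^{-2}$. \hfill$\square$

\pf{Proof of Theorem \ref{pos}}

Let $m\le Ln$ with $L\ge2$, and put $\delta_j:=d(k_j)+1/n$. Since $F\in\cD_1(\Gamma)$,
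$$\epsilon_n:=\frac1n+\sup_{k\ge\sqrt n}\ \inf_{G\in\cG(\Gamma)}\|F^k-G^k\|\to0,$$
and $\delta_j\le\epsilon_n$ for $0\le j\le2J$.

We first show, without Assumption \ref{growth}, that for large $n$ and every $s\in\{1,\dots,J\}$ with $m>k_s$,
\begin{align}\label{chain}
\|\widehat G_s^m-F^m\|\le C\Bigl\{2^{(\nu-1/2)s}z_s+\sum_{j=0}^s2^{\nu j}\delta_j+\epsilon_n\Bigr\},
\end{align}
where $C$ depends only on $\gamma$, $\nu$ and $L$. Choose $G_{(j)}\in\cG(\Gamma)$ with $D(F^{k_j},G_{(j)}^{k_j})\le\delta_j$. The triangle inequality gives
\begin{align}\label{dhat}
|\widehat d(k_j)-d(k_j)|\le2^{-j/2}z_j,
\end{align}
and hence $D(F^{k_s},\widehat G_s^{k_s})\le\delta_s+2^{1-s/2}z_s$. Let $i\ge0$ be the smallest index with $k_i\le m$. Then $i\le s$ and $m/k_i\le L$. Since $m/k_j\le L2^j$, Lemma \ref{gev}(c) gives
$$\|\widehat G_s^m-G_{(s)}^m\|\le C2^{\nu s}(\delta_s+2^{-s/2}z_s),\qquad
\|G_{(j)}^m-G_{(j-1)}^m\|\le C2^{\nu j}(\delta_j+\delta_{j-1})\quad(i<j\le s).$$
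Take a GEV $G$ with $\|F^{k_i}-G^{k_i}\|\le\epsilon_n$. Then $\|G_{(i)}^m-G^m\|\le C\epsilon_n$ by Lemma \ref{gev}(c), and $\|G^m-F^m\|\le L\epsilon_n$. Adding these bounds proves \eqref{chain}.

Next put $b_j:=2^{j/2}d(k_j)$. For fixed $s$ we have $\max_{j\le2s}b_j\to0$. By \eqref{dhat} and Lemma \ref{noise}(b), condition \eqref{rule} holds at $s$ with probability at least $1-C/s$ for large $n$. Since $s$ is arbitrary, $\widehat s\to\infty$ in probability, and \eqref{rule} holds at $\widehat s$ with probability tending to one.

On that event the average of $b_j$ over $\widehat s<j\le2\widehat s$ is at most $6+2W_n$. For large $n$, Assumption \ref{growth} says that $b_l\le C_Fb_j$ for $0\le l\le j\le2J$. Hence $b_l\le C_F(6+2W_n)$ for all $l\le\widehat s$. With $\Xi_n:=1+C_F(6+2W_n)=O_P(1)$ we get
$$\sum_{j=0}^{\widehat s}2^{\nu j}\delta_j\le\Xi_n\sum_{j=0}^\infty2^{\nu j}\min\{\epsilon_n,2^{-j/2}\}.$$
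The series tends to zero by dominated convergence, because $\nu<1/2$. Also
$$2^{(\nu-1/2)\widehat s}z_{\widehat s}\le W_n\,\widehat s\,2^{(\nu-1/2)\widehat s}\xrightarrow{p}0 .$$
The loss is bounded by one, so by \eqref{chain} the event $\{m>k_{\widehat s}\}$ contributes $o(1)$ to the risk.

On the complementary event AE equals NE. Its contribution is at most
$$\min\{\omega(m/n),\mathbb{P}(2^{-\widehat s}\ge m/n)\}\le\omega(\epsilon)+\mathbb{P}(2^{-\widehat s}\ge\epsilon)$$
for every $\epsilon>0$, and so it also tends to zero. \hfill$\square$

\pf{Proof of Proposition \ref{size}}

Consider the Pickands functional
$$\pi(t):=2\ln\frac{q(t+1)-q(t+1/2)}{q(t+1/2)-q(t)},$$
which is constant and equal to the index when $F$ is a GEV. For large $t$ and $d(e^t)<\delta\le\delta_*$, take $G\in\cG(\Gamma)$ with $D(F^k,G^k)\le\delta$, and let $\xi$ be its index. Lemma \ref{gev}(a) gives $|\pi(t)-\xi|+|\pi(t+1)-\xi|\le C\delta$. Letting $\delta\downarrow d(e^t)$, we obtain
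\begin{align}\label{pick}
|\pi(t+1)-\pi(t)|\le Cd(e^t).
\end{align}
If $\gamma$ is isolated in $\Gamma$, we may take $\Theta$ so small that $\xi=\gamma$. Then also $|\pi(t)-\gamma|\le Cd(e^t)$.

(i) Put $A:=a_2/a_1$. Locally uniformly,
$$q_t(x)=\int_0^xe^{\gamma u}\{1+A(t)h_{\rho_2}(u)\}\dd u+o(A(t)).$$
Lemma \ref{gev}(b) with $\vartheta=(\gamma,1,0)$ gives $d(e^t)\le C|A(t)|$. Let $\mu_0$ and $\mu_1$ be the averages of $h_{\rho_2}$ over $[0,1/2]$ and $[1/2,1]$ with weight $e^{\gamma u}$. Since $h_{\rho_2}$ is strictly increasing, $\mu_1>\mu_0$, and
$$\pi(t)-\gamma\sim2(\mu_1-\mu_0)A(t).$$
This gives the lower bound when $\gamma$ is isolated. If $\rho_2<0$, then $\pi(t+1)-\pi(t)\sim2(\mu_1-\mu_0)(e^{\rho_2}-1)A(t)$, and \eqref{pick} gives the lower bound.

For large $t$ we have $|A(t+1)|\le e^{1/2}|A(t)|$, and $|A(t+x)|\le2|A(t)|$ for $0\le x\le1$. Iterating yields Assumption \ref{growth}.

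(ii) The function $g'$ has eventually constant sign, so $|g'(t)|\le C|g(t+1)-g(t)|\to0$. With $a_1=q'$ we have, on $[-2,4]$,
$$q_t(x)=\int_0^x\exp\Bigl(\int_0^ug(t+v)\dd v\Bigr)\dd u=h_{g(t)}(x)+O(|g'(t)|).$$
Lemma \ref{gev}(b) gives $d(e^t)\le C|g'(t)|$. By Cauchy's mean value theorem, $\pi(t)$ is the average of $g$ over $[t+u,t+u+1/2]$ for some $u\in[0,1/2]$. The corresponding interval for $\pi(t+1)$ is a translate of this one by at least $1/2$. Hence $|\pi(t+1)-\pi(t)|\ge\frac12\min_{[t,t+2]}|g'|$, and \eqref{pick} completes the proof. \hfill$\square$

\pf{Proof of Proposition \ref{fixed}}

For fixed $s$ the last two terms in \eqref{chain} tend to zero. By Lemma \ref{noise} we may take $c_s:=5C2^{(\nu-1/2)s}+\omega(2^{-s})$. The second assertion follows by letting $s_n\to\infty$ slowly enough. \hfill$\square$

\pf{Proof of Lemma \ref{member}}

Write $q=q_g$. Since $q'(t+u)/q'(t)\to e^{\gamma u}$ locally uniformly, \eqref{order} holds with $r=1$ and $a_1=q'$. For the higher orders note that $h_{\rho,\dots,\rho}=h_\rho^i/i!$ when there are $i$ subscripts.

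(a) For large $t$, $q'(t+u)=q'(t)e^{\gamma u}\exp\{e^{\rho t}h_\rho(u)\}$. Expand the last exponential and integrate over $u$ from $0$ to $x$. This gives \eqref{order} for every $r$, with $a_{i+1}(t)=q'(t)e^{i\rho t}$ and $\rho_2=\rho_3=\dots=\rho$.

(b) Put $\phi(t):=e^{-\gamma t}q'(t)$, so that $\phi'=\varepsilon\phi$. Assign the weight $l+1$ to $\varepsilon^{(l)}$. By induction, $\phi^{(i)}/\phi$ is $\varepsilon^i$ plus a linear combination of monomials of weight $i$, each containing a derivative of $\varepsilon$. Hence $\phi^{(i)}\sim\varepsilon^i\phi$. Since $\varepsilon\to0$ and $\varepsilon'/\varepsilon\to0$, we also have $\phi^{(i)}(t+u)\sim\phi^{(i)}(t)$ locally uniformly. Taylor's formula gives
$$q'(t+u)=e^{\gamma t}e^{\gamma u}\Bigl\{\sum_{i=0}^{r-1}\phi^{(i)}(t)\frac{u^i}{i!}+O(|\varepsilon(t)|^r\phi(t))\Bigr\}.$$
Integration gives \eqref{order} with $a_{i+1}(t)=e^{\gamma t}\phi^{(i)}(t)$ and $\rho_2=\rho_3=\dots=0$. \hfill$\square$

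\pf{Proof of Lemma \ref{pert}}

Here the subscripts $0$ and $1$ refer to $g$ and $g-\chi_T$, and $|g|\le B$. For $t\ge0$,
$$q_1'(t)=w(t)q_0'(t),\qquad w(t):=\exp\Bigl(-\int_0^t\chi_T\Bigr),$$
and $w$ is nonincreasing with values in $(0,1]$.

(a) Choose $M$ with $\Lambda(M/2)-\Lambda(-M/2)>1-\epsilon$, and put $v:=\ln m-M/2$. If $v\ge T+1$, then
\begin{align*}
q_0(v)-q_1(v+M)&=\int_0^v(1-w)q_0'-\int_v^{v+M}wq_0'\\
&\ge q_0'(v)\bigl[e^{-B}\{1-w(v-1)\}-Me^{BM}w(v-1)\bigr].
\end{align*}
Now $w(v-1)\le\exp(-\int_0^{v-1-T}\chi)$ and $\int_0^\infty\chi=\infty$. The right side is therefore positive once $\ln m-T$ is at least a constant $x_0$ that depends only on $\chi$, $B$ and $\epsilon$. At $y=q_0(v)$ we then have $F_0^m(y)=\Lambda(-M/2)$ and $F_1^m(y)\ge\Lambda(M/2)$.

(b) The constants below do not depend on $T$. Since $q_1\le q_0$, the increasing function $\tau:=q_0^{-1}\circ q_1$ is well defined. It satisfies $\tau(t)=t$ for $t\le0$ and $0\le\tau(t)\le t$ for $t\ge0$. Put $\Delta(t):=t-\tau(t)$.

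Since $g\ge-1/2$ outside a bounded set, $q_0'(u)\le Cq_0'(t)e^{(t-u)/2}$ for $0\le u\le t$. Also $1-w(u)\le Ce^{\theta(u-T)}$. As $\theta>1/2$, it follows that
$$e^{-B}q_0'(t)\min\{\Delta(t),1\}\le q_0(t)-q_0(\tau(t))=\int_0^t(1-w)q_0'\le Cq_0'(t)e^{\theta(t-T)}.$$
Put $T_*:=T-c$, where $c$ is a sufficiently large constant, and let $T\ge c$. Then $\Delta(t)\le Ce^{\theta(t-T)}<1$ on $[0,T_*]$. For $t>T_*$, monotonicity of $\tau$ gives $\Delta(t)\le1+t-T_*$.

The logarithm of the density ratio $\dd F_1/\dd F_0$ at $q_1(t)$ is
$$\ell(t)=\ln\frac{\Lambda'(t)\,q_0'(\tau(t))}{\Lambda'(\tau(t))\,q_1'(t)} .$$
It vanishes for $t\le0$. Since $|(\ln\Lambda')'|\le1$ on $[0,\infty)$, we have $|\ell(t)|\le(1+B)\Delta(t)+\int_0^t\chi_T$ for $t\ge0$. Thus
$$|\ell(t)|\le Ce^{\theta(t-T)}\quad(0\le t\le T_*),\qquad |\ell(t)|\le C(1+t-T_*)\quad(t>T_*).$$
On $[0,T_*]$ the function $\ell$ is bounded, so $\ell\le1-e^{-\ell}+C\ell^2$. Moreover $e^{-\ell}\Lambda'=(\Lambda\circ\tau)'$ and $\Lambda'(t)\le e^{-t}$. Therefore
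$${\rm KL}(F_1|F_0)=\int\ell\,\dd\Lambda\le\{\Lambda(T_*)-\Lambda(\tau(T_*))\}+C\int_0^{T_*}e^{2\theta(t-T)-t}\dd t+C\int_{T_*}^\infty(1+t-T_*)e^{-t}\dd t .$$
Each term is $O(e^{-T})$. For the first this uses $\tau(T_*)\ge T_*-1$, and for the second it uses $2\theta>1$. \hfill$\square$

\pf{Proof of Lemma \ref{risk}}

(a) If $g_i\to g$ locally uniformly, then $q_{g_i}\to q_g$ and $q_{g_i}'\to q_g'$ locally uniformly. The densities thus converge pointwise on $(-\infty,q_g(\infty))$, which carries $F_g$. By Scheff\'e's lemma, $F_{g_i}\to F_g$ in total variation. The risks differ by at most $n+m$ times the total variation distance.

(b) Restrict $n$ to a subsequence on which $m\ge c_0n$ with $c_0>0$. Fix $\epsilon>0$, take $x_0$ from Lemma \ref{pert}(a), and put $T:=\ln(c_0n)-x_0$. Let $P_0$ and $P_1$ be the laws of the sample under $F_g$ and $F_{g-\chi_T}$. By Lemma \ref{pert}(b), ${\rm KL}(P_1|P_0)\le K$ for a constant $K$ and all large $n$.

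The event $E_n:=\{\|\widehat H-F_g^m\|>\epsilon\}$ has $P_0(E_n)\to0$ by consistency. The data processing inequality gives
$$P_1(E_n)\le\frac{K+\ln2}{\ln\{1/P_0(E_n)\}}\to0 .$$
Outside $E_n$ we have $\|\widehat H-F_{g-\chi_T}^m\|>1-2\epsilon$. Hence $\liminf R_n(F_{g-\chi_T})\ge1-2\epsilon$ along the subsequence. It remains to take $\epsilon<(1-c)/2$.

(c) Put $T:=\ln(10n)$ and restrict $n$ to a subsequence on which $m/n\to\infty$. Generate both samples from the same independent copies $Z_1,\dots,Z_n$ of $Z$. They coincide if $\max_iZ_i\le T$, which has probability at least $0.9$. By Lemma \ref{pert}(a), for large $n$ the two SMDs are at distance more than $0.9$, uniformly in $g$. The sum of the two risks is then at least $0.81$. \hfill$\square$

\pf{Proof of Theorem \ref{main}}

If $m=o(n)$, NE is consistent by Lemma \ref{noise}(a). In case (ii) with $m=O(n)$, AE is consistent by Proposition \ref{size}(i) and Theorem \ref{pos}. It remains to prove the last assertion, which implies necessity in (i), and to prove necessity in (ii). One construction serves for both.

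Fix an estimator and $\rho<0$. Let $\beta$ be a $C^\infty$ step equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Sequences $\gamma_j\to\gamma\in\Gamma$, $0<\eta_j\to0$, $L_j\ge1$ and $c_j<1$ are specified below. Put $g_1(t):=\gamma_1+e^{\rho t}$ and
\begin{align*}
\widetilde g_j(t)&:=g_j(t)-\iota_j\eta_j\,\beta\Bigl(\frac{t-T_j}{L_j}\Bigr),\\
g_{j+1}(t)&:=\widetilde g_j(t)+(\gamma_{j+1}-\gamma_j+\iota_j\eta_j)\,\beta\Bigl(\frac{t-T_j'}{L_j}\Bigr),
\end{align*}
where $\iota_j\in\{0,1\}$ and
\begin{align}\label{spacing}
T_j\ge0,\qquad T_j+L_j<T_j',\qquad T_j'+L_j<T_{j+1},\qquad e^{\rho T_j}\le\eta_{j+1}^{j+1}.
\end{align}
Then $g_j(t)=\gamma_j+e^{\rho t}$ for $t\ge T_j$, and $g_j$ converges locally uniformly to a bounded $C^\infty$ function $g$. On $[T_j,T_{j+1}]$ we have $g=g_{j+1}$, and $g(t)-e^{\rho t}$ lies in the convex hull of $\gamma_j$, $\gamma_j-\eta_j$ and $\gamma_{j+1}$. In particular $g\to\gamma$.

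We choose $\iota_j$, $T_j$, $T_j'$ and $n_1<n_2<\cdots$ inductively so that
\begin{align}\label{keep}
R_{n_i}(F_{g_j})>c_i\qquad\text{for all }i<j .
\end{align}
Suppose this holds for $j$. In each case below, Lemma \ref{risk}(b) or (c), applied to $g_j$ and the step $\eta_j\beta(\cdot/L_j)$, provides $\iota_j$ and arbitrarily large $(n_j,T_j)$ with $R_{n_j}(F_{\widetilde g_j})>c_j$. A shifted step tends to zero locally uniformly as the shift grows. By Lemma \ref{risk}(a), we can take $T_j$ so large that the finitely many inequalities \eqref{keep} persist for $\widetilde g_j$. We then take $T_j'$ so large that all $j$ inequalities persist for $g_{j+1}$. These choices are compatible with \eqref{spacing}. Passing to the limit by Lemma \ref{risk}(a), we obtain
$$R_{n_i}(F_g)\ge c_i\qquad\text{for all }i .$$

\emph{The last assertion for $r=1$.} Take any $\gamma\in\Gamma$, and put $\gamma_j:=\gamma$, $\eta_j:=1/j$, $L_j:=1$ and $c_j:=1-2^{-j}$. By Lemma \ref{member}(a) and the hypothesis, the estimator is consistent at $F_{g_j}$. So Lemma \ref{risk}(b) applies, with $\iota_j=1$. The resulting $F_g$ lies in $\cD_1(\{\gamma\})$ and has $\limsup R_n(F_g)=1$.

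\emph{The last assertion for $\Gamma$ not discrete.} Choose $\gamma\in\Gamma$ and a strictly monotone sequence $\gamma_j\in\Gamma$ with $\gamma_j\to\gamma$ and $|\gamma_1-\gamma|\le1$. Put
\begin{align}\label{slow}
\eta_j:=|\gamma_j-\gamma|/2,\qquad L_j:=\eta_{j+1}^{-3},
\end{align}
and $c_j:=1-2^{-j}$. Since $\gamma_j\in\Gamma$, the estimator is again consistent at $F_{g_j}$, and Lemma \ref{risk}(b) applies with $\iota_j=1$. Hence $\limsup R_n(F_g)=1$.

To see that $F_g\in\cD_\infty(\{\gamma\})$, put $\varepsilon:=g-\gamma$. The points $\gamma_j$, $\gamma_j-\eta_j$ and $\gamma_{j+1}$ lie on the same side of $\gamma$, at distance at least $\eta_{j+1}$ from it. By \eqref{spacing} and $\eta_{j+1}\le1/2$, we have on $[T_j,T_{j+1}]$
$$|\varepsilon|\ge\eta_{j+1}/2,\qquad |\varepsilon^{(i)}|\le C_i\bigl(\eta_{j+1}^{3i}+\eta_{j+1}^{j+1}\bigr)\quad(i\ge1),$$
where $C_i$ does not depend on $j$. Since $3i>i+1$, Lemma \ref{member}(b) applies.

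\emph{Necessity in {\rm(ii)}.} Suppose $\limsup m/n=\infty$. Take any $\gamma\in\Gamma$, put $\gamma_j:=\gamma+1/j$ and $c_j:=1/3$, and use \eqref{slow}. Lemma \ref{risk}(c) provides $\iota_j$ and $(n_j,T_j)$. It requires no consistency, so $\gamma_j$ need not lie in $\Gamma$. The bounds on $\varepsilon$ above hold for either value of $\iota_j$. Thus $F_g\in\cD_\infty(\{\gamma\})$ and $\limsup R_n(F_g)\ge1/3$. \hfill$\square$

\pf{Proof of Corollary \ref{quant}}

Put $m:=\lceil1/p_n\rceil$ and $x_n:=F^{\leftarrow}(1-p_n)$. Then $\limsup m/n>0$. Since $1-F$ is regularly varying with index $-1/\gamma$, we have $F^m(x_ny)\to\exp(-y^{-1/\gamma})$ uniformly in $y>0$. The Hill estimator $\widehat\gamma$ based on the $\lfloor\sqrt n\rfloor$ largest observations converges in probability to $\gamma$ for every such $F$ (Mason, 1982). If $\widehat x_n$ existed, the Fr\'echet distribution function $\exp\{-(x/\widehat x_n)^{-1/\widehat\gamma}\}$ would be consistent at every $F\in\cD_r(\Gamma)$. This contradicts Theorem \ref{main}(i). \hfill$\square$

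\pf{Proof of Theorem \ref{sharp}}

Sufficiency follows from Theorem \ref{pos} for $\theta\le1/2$ and from Lemma \ref{noise}(a) for $\theta>1/2$.

For necessity let $\beta$ be as above and $\sigma(u):=(1+e^{-\theta u})^{-1}$. Then $\sigma$ is a step with $\sigma(u)\le e^{\theta u}$, $|\sigma''|\le\theta\sigma'$ and $0\le\beta'\le C\sigma'$. Put $g_1(t):=1+e^{-t}$ and
$$g_{j+1}(t):=g_j(t)-2^{-j-1}\{\sigma(t-T_j)+\iota_j\beta(t-T_j)\},\qquad \iota_j\in\{0,1\}.$$
These functions are decreasing, take values in $[0,2]$, and converge uniformly to a function $g$. Whatever the $T_j$ and $\iota_j$,
$$-g'(t)\asymp U(t):=e^{-t}+\sum_j2^{-j-1}\sigma'(t-T_j),\qquad -\max\{1,\theta\}\le U'/U\le\theta .$$
Proposition \ref{size}(ii) gives $d(e^t)\asymp U(t)$. Since $U(t')\le e^{\theta(t'-t)}U(t)$ for $t'\ge t$, we conclude that $F_g\in\cP_\theta$. The same argument with a finite sum shows that every $F_{g_j}$ is in $\cP_\theta$.

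Suppose that an estimator is consistent on $\cP_\theta$. We choose $\iota_j$ and $(n_j,T_j)$ inductively to satisfy \eqref{keep} with $c_j=1/3$. As before, the earlier inequalities persist when $T_j$ is large, by Lemma \ref{risk}(a).

If $\theta>1/2$ and $\limsup m/n>0$, take $\iota_j=0$ and apply Lemma \ref{risk}(b) to $g_j$ and the step $2^{-j-1}\sigma$. If $\theta\le1/2$ and $\limsup m/n=\infty$, take $(n_j,T_j)$ from Lemma \ref{risk}(c) with $B=2$ and the step $2^{-j-1}\beta$. Its conclusion, applied to the function $g_j-2^{-j-1}\sigma(\cdot-T_j)$, provides $\iota_j$.

In both cases Lemma \ref{risk}(a) gives $R_{n_i}(F_g)\ge1/3$ for all $i$. This contradicts consistency at $F_g\in\cP_\theta$. \hfill$\square$

\end{document}
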